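# A Short Proof That Safe Simulation Preserves Safe-PCTL for POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abstraction reduces the verification of a partially observable Markov decision process (POMDP) to that of a smaller system. Zhang, Wu and Lin based their abstraction framework on the following theorem. Suppose that a weighted automaton with observation labels safely simulates a finite POMDP, and that the two initial states carry the same atomic propositions. Then every finite-horizon safety formula of Probabilistic Computation Tree Logic (PCTL) that holds in the automaton also holds in the POMDP. The original proof pushes distributions forward in time and builds a new weight function at every step. We compare values backward in time instead, which reduces the argument to one displayed inequality. The proof covers nested probabilistic operators and also unbounded until. As a consequence, we obtain soundness and completeness of their refinement loop for bounded until formulas with propositional operands.

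## I. Introduction

POMDPs describe systems that move at random and are controlled on the basis of incomplete observations. Checking a temporal property of such a system is expensive, so one would like to check it on a smaller abstract system. This requires a theorem that carries the answer back to the concrete system.

Zhang, Wu and Lin [1] gave such a theorem. Their abstract systems are automata with observation labels, in which the weights leaving a state may sum to more than one. They introduced *safe simulation* between these automata and showed that it preserves the finite-horizon safety fragment of PCTL [1, Theorem 1]. Their counterexample-guided abstraction refinement (CEGAR) loop is sound because of this result.

The proof in [1] extracts a set of violating paths, divides it by length, and maps each part into the abstract system. It then shows by forward induction that the two distributions at each time are related by a weight function, which it constructs by composing earlier ones. A separate lemma turns this relation into an inequality between masses.

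In this article we run the induction in the other direction. The induction hypothesis is then an inequality between two numbers, and the weight function supplied by the simulation is used once, as it stands. No path set is mapped and no weight function is constructed.

### A. Our contributions

- We give a short, self-contained proof of the preservation theorem (Theorem 1), for arbitrarily nested formulas with bounded or unbounded until. We assume that the initial states carry the same propositions. The proof in [1] uses this assumption too, although its statement omits it, and the theorem is false without it.
- We deduce that the CEGAR loop of [1] is sound and complete for a bounded until formula with propositional operands (Theorem 2). Nested finite-horizon formulas can be decided by repeated calls to the loop. An example shows that a single call can answer them incorrectly.

### B. Related work

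Simulation by weight functions is due to Jonsson and Larsen [2] and to Segala and Lynch [3]. Its logical preservation properties for Markov chains are developed in [4]. The weighted automata of [1] extend those of He, Gao, Wang and Zhang [5].

Apart from [1], the closest result is that of Chadha and Viswanathan for fully observable processes [6, Lemma 2.4 of the arXiv version]. They argue by induction on formulas, pass to a restricted process, and invoke a reachability result from [2]. Their result involves neither observation-based adversaries nor total weights above one. We borrow their induction on formulas and their duality between safety and liveness, and we prove the until case directly.

Our other tools are also classical. Comparing expectations through a coupling, one step at a time, is standard for stochastic orders [7] and for probabilistic simulation. Evaluating a POMDP policy through its continuations is the policy-tree recursion [8]. Our contribution is to show that these tools suffice for the theorem of [1], of which we know no other proof.

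CEGAR originates in [9] and was adapted to probabilistic systems in [6], [10]. Counterexamples as sets of paths are studied in [11]. Other abstractions of POMDPs use games [12] or beliefs [13], and transfer along exact homomorphisms is studied in [14]. No result from these works is needed below.

### C. Outline of the article

Section II fixes the models and the logic. Section III proves the preservation theorem, and Section IV applies it to CEGAR. Section V gives examples explaining the hypotheses, and Section VI concludes.

## II. Preliminaries

### A. Probabilistic system models

**Definition 1.** A (labeled, finite) POMDP is a tuple $\mathcal P=(S,\bar s,A,T,Z,O,L)$, where

- $S$, $A$ and $Z$ are finite sets of states, actions and observations, and $\bar s\in S$ is initial;
- $T(s,a,\cdot)$ is a probability distribution on $S$ for each $s$ and $a$;
- $O(s,\cdot)$ is a probability distribution on $Z$ for each $s$;
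- $L:S\to 2^{AP}$ assigns atomic propositions to states.

### B. Paths and adversaries

A *history* is a finite word $a_0z_1\cdots a_{n-1}z_n$ of actions and observations. The empty history is $\varepsilon$. An *adversary* $\sigma$ maps histories to actions, so all adversaries here are observation-based. In state $s$ with history $h$, the POMDP takes the action $a=\sigma(h)$. It then moves to $s'$ and emits $z'$ with probability $T(s,a,s')O(s',z')$.

Histories omit the observation of the starting state. An adversary that reads this observation is a finite mixture of adversaries that do not. Hence both conventions give the same upper bounds over all adversaries, strict or not.

For an observation $z$, the *continuation* $\sigma_z$ is the adversary

$$\sigma_z(h)=\sigma(a\,z\,h),\qquad\text{where } a=\sigma(\varepsilon).$$

### C. Probabilistic computation tree logic

**Definition 2.** Safety formulas $\phi_S$ and liveness formulas $\phi_L$ are given by

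$$
\begin{aligned}
\phi_S&::=\ell\mid\phi_S\wedge\phi_S\mid\phi_S\vee\phi_S\mid P_{\unlhd p}[\phi_L\,\mathcal U^{\le k}\phi_L],\\
\phi_L&::=\ell\mid\phi_L\wedge\phi_L\mid\phi_L\vee\phi_L\mid \neg P_{\unlhd p}[\phi_L\,\mathcal U^{\le k}\phi_L].
\end{aligned}
$$

Here $\ell$ is $true$, $false$, $\alpha$ or $\neg\alpha$ with $\alpha\in AP$. Also $\unlhd\in\{\le,<\}$, $p\in[0,1]$ and $k\in\mathbb N\cup\{\infty\}$. The safety formulas make up *safe-PCTL*. A formula has *finite horizon* if all its bounds $k$ are finite, and it is *propositional* if it contains no $P$.

This grammar contains that of [1]. As in [6], we also allow $false$ and $\neg\alpha$. By De Morgan's laws, the negation of a safety formula is then equivalent to a liveness formula.

A run $s_0,s_1,\dots$ satisfies $\phi_1\,\mathcal U^{\le k}\phi_2$ if, for some $n\le k$, we have $s_n\models\phi_2$ and $s_i\models\phi_1$ for all $i<n$. A state $s$ satisfies $P_{\unlhd p}[\psi]$ if, under every adversary, the probability that a run from $s$ satisfies $\psi$ is $\unlhd\,p$. The other clauses are the usual ones. A system satisfies a formula if its initial state does. We write $x\ntrianglelefteq p$ when $x\unlhd p$ fails.

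## III. Abstraction and Simulation Relation

### A. z-labeled 0/1-weighted automata

**Definition 3** ([1]). A z-labeled 0/1-weighted automaton, or *automaton* for short, is a tuple $\mathcal M=(S,\bar s,A,T,Z,L,L^z)$. The components $S,\bar s,A,Z,L$ are as in Definition 1. The weights $T:S\times A\times S\to[0,1]$ are arbitrary, and $L^z:S\to Z$ gives each state one observation. The automaton is *stochastic* if $\sum_{s'}T(s,a,s')=1$ for all $s$ and $a$.

We abbreviate $L^z(s)$ to $z(s)$. A path $s_0a_0s_1\cdots s_n$ has weight $\prod_{i<n}T(s_i,a_i,s_{i+1})$. It is a *$\sigma$-path* if $a_i=\sigma(a_0z(s_1)\cdots a_{i-1}z(s_i))$ for all $i<n$. It is a *witness* of $\psi_k=\phi_1\,\mathcal U^{\le k}\phi_2$ if

$$n\le k,\qquad s_n\models\phi_2,\qquad s_i\models\phi_1\wedge\neg\phi_2\ \text{ for all } i<n.$$

Let $W(s,\sigma,\psi_k)$ be the total weight of the $\sigma$-paths from $s$ that are witnesses of $\psi_k$. Then $s\models P_{\unlhd p}[\psi_k]$ means that $W(s,\sigma,\psi_k)\unlhd p$ for every $\sigma$. This is the semantics of the appendix of [1], where states satisfying $\phi_2$ or $\neg\phi_1$ are made absorbing.

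In a stochastic automaton, $W(s,\sigma,\psi_k)$ is the probability of $\psi_k$, and so it is at most $1$. In any automaton, $W(s,\sigma,\psi_\infty)=\sup_{k<\infty}W(s,\sigma,\psi_k)$. For finite $k$, sorting the witnesses by their first transition gives, with $a=\sigma(\varepsilon)$,

$$
W(s,\sigma,\psi_k)=
\begin{cases}
1 & \text{if } s\models\phi_2,\\[2pt]
\sum_{s'}T(s,a,s')\,W(s',\sigma_{z(s')},\psi_{k-1}) & \text{if } s\models\phi_1\wedge\neg\phi_2\text{ and }k\ge1,\\[2pt]
0 & \text{otherwise.}
\end{cases}
\tag{1}
$$

**Definition 4** ([1]). The automaton $\mathcal M(\mathcal P)$ of a POMDP $\mathcal P$ has the states $[s,z]$, for $s\in S$ and $z\in Z$, and a separate initial state $\bar s$. We say that $[s,z]$ lies over $s$ and that $\bar s$ lies over $\bar s$.

- A state over $s$ carries the propositions $L(s)$.
- Under $a$, it moves to $[s',z']$ with weight $T(s,a,s')O(s',z')$. No transition enters $\bar s$.
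- The observation of $[s,z]$ is $z$, and that of $\bar s$ is a new symbol $init$.

This automaton is stochastic. Its $\sigma$-paths from a state over $s$ are the runs of $\mathcal P$ from $s$ under $\sigma$, with the observations recorded and with the same probabilities. By induction on formulas, a state over $s$ therefore satisfies the same formulas as $s$. In particular, $\mathcal P\models\phi$ if and only if $\mathcal M(\mathcal P)\models\phi$.

### B. Safe simulation

Let $\mathcal M_1$ and $\mathcal M_2$ be automata with the same actions and observations.

**Definition 5** ([1, Definitions 7 and 8]). A relation $R\subseteq S_1\times S_2$ is a *safe simulation* if, whenever $sRt$ and $a\in A$, there is a weight function $w:S_1\times S_2\to[0,1]$ such that

1. $\sum_{t'}w(s',t')=T_1(s,a,s')$ for all $s'$;
2. $\sum_{s'}w(s',t')\le T_2(t,a,t')$ for all $t'$;
3. $w(s',t')>0$ implies $s'Rt'$, $L_1(s')=L_2(t')$ and $z(s')=z(t')$.

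We write $\mathcal M_1\preceq\mathcal M_2$ if some safe simulation relates the initial states.

Fix a safe simulation $R$. Call a pair $(s,t)$ *matched* if $sRt$ and $L_1(s)=L_2(t)$. Call a formula $\phi$ *inherited* if $s\models\phi$ implies $t\models\phi$ for every matched pair $(s,t)$.

**Lemma 1.** *Let $\mathcal M_1$ be stochastic, let $\phi_1$ and $\phi_2$ be inherited, and put $\psi_k=\phi_1\,\mathcal U^{\le k}\phi_2$. For every matched pair $(s,t)$, every adversary $\sigma$ and every $k\le\infty$,*

$$W_1(s,\sigma,\psi_k)\le W_2(t,\sigma,\psi_k).$$

*Proof.* We use induction on finite $k$. The case $k=\infty$ follows by taking suprema.

If $t\models\phi_2$, the right side is $1$, while the left side is a probability. So assume $t\not\models\phi_2$, and hence $s\not\models\phi_2$. If $k=0$ or $s\not\models\phi_1$, the left side is $0$.

In the remaining case, $k\ge1$ and both $s$ and $t$ satisfy $\phi_1\wedge\neg\phi_2$, so the middle line of (1) applies to both. Take the weight function $w$ for $s$, $t$ and $a=\sigma(\varepsilon)$. Then

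$$
\begin{aligned}
W_1(s,\sigma,\psi_k)&=\sum_{s',t'}w(s',t')\,W_1(s',\sigma_{z(s')},\psi_{k-1})\\
&\le\sum_{s',t'}w(s',t')\,W_2(t',\sigma_{z(t')},\psi_{k-1})\ \le\ W_2(t,\sigma,\psi_k).
\end{aligned}
$$

The equality is condition 1 and the last inequality is condition 2. The middle step is the induction hypothesis: by condition 3, a pair with $w(s',t')>0$ is matched and has $\sigma_{z(s')}=\sigma_{z(t')}$. ∎

**Theorem 1.** *Let $\mathcal P$ be a POMDP and let $\mathcal M_2$ be an automaton with $\mathcal M(\mathcal P)\preceq\mathcal M_2$. Assume that the two initial states carry the same atomic propositions. Then, for every safe-PCTL formula $\phi$, with finite horizon or not, $\mathcal M_2\models\phi$ implies $\mathcal P\models\phi$.*

*Proof.* Put $\mathcal M_1=\mathcal M(\mathcal P)$, and let $R$ be a safe simulation relating the initial states. We show by induction on formulas that every liveness formula is inherited.

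The formulas $\ell$ are inherited because matched states have the same propositions. Inheritance is closed under $\wedge$ and $\vee$. Finally, let $(s,t)$ be matched and let $s\models\neg P_{\unlhd p}[\psi]$. Some $\sigma$ has $W_1(s,\sigma,\psi)\ntrianglelefteq p$. The operands of $\psi$ are inherited, so Lemma 1 gives $W_2(t,\sigma,\psi)\ntrianglelefteq p$. Thus $t\models\neg P_{\unlhd p}[\psi]$.

The initial states are matched, and $\neg\phi$ is equivalent to a liveness formula. Hence $\mathcal P\not\models\phi$ implies $\mathcal M_2\not\models\phi$. ∎

**Remark.** The same proof works for randomized adversaries. The middle line of (1) is then averaged over the first action, with the same coefficients in both automata.

## IV. Counterexample Guided Abstraction Refinement

Throughout this section, $\mathcal M=\mathcal M(\mathcal P)$ has state set $X$ and weights $T$.

### A. Quotient construction

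A partition $\Pi$ of $X$ is *consistent* if the states in each block have the same propositions and the same observation. In particular, $\{\bar s\}$ is a block. Let $\Pi_0$ be the coarsest consistent partition.

**Definition 6** ([1]). The quotient $\mathcal M/\Pi$ has the blocks of $\Pi$ as states, with their common labels. Its initial state is $\{\bar s\}$ and its weights are

$$T_\Pi(c,a,c')=\max_{s\in c}\sum_{s'\in c'}T(s,a,s').$$

Membership of a state in a block is a safe simulation. Indeed, given $s\in c$ and $a$, put $w(s',c')=T(s,a,s')$ if $s'\in c'$, and $w(s',c')=0$ otherwise. Condition 1 is immediate, condition 2 follows from the maximum, and condition 3 follows from consistency. The initial labels agree, so Theorem 1 applies to every quotient.

### B. CEGAR

Let $\phi=P_{\unlhd p}[\phi_1\,\mathcal U^{\le k}\phi_2]$, with $k$ finite and $\phi_1,\phi_2$ propositional. A *counterexample* in $\mathcal M/\Pi$ consists of an adversary $\sigma$ and a set $C$ of witnesses. These are $\sigma$-paths from $\{\bar s\}$, each of positive weight, whose total weight is $\ntrianglelefteq p$. Only finitely many histories matter, so a finite search either confirms $\mathcal M/\Pi\models\phi$ or finds a counterexample.

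A *realization* of an abstract path $\pi=c_0a_0\cdots c_n$ is a concrete path $s_0a_0\cdots s_n$ with $s_i\in c_i$ for all $i$. Let $q_i(\pi)$ be the total weight of the realizations of the prefix $c_0a_0\cdots c_i$. Let $r_i(\pi)$ be the abstract weight of the suffix $c_ia_i\cdots c_n$. For $j\ge 0$, define

$$SP_j=\sum_{\pi\in C}q_{i(\pi,j)}(\pi)\,r_{i(\pi,j)}(\pi),\qquad i(\pi,j)=\max(|\pi|-j,0),$$

where $|\pi|$ is the number of transitions. Thus $SP_0$ is the probability of the realizations of $C$, and $SP_k$ is the abstract weight of $C$.

The loop of [1] starts with $\Pi=\Pi_0$ and proceeds as follows.

1. If $\mathcal M/\Pi\models\phi$, return *true*. Otherwise obtain a counterexample $(\sigma,C)$.
2. If $SP_0\ntrianglelefteq p$, return *false*.
3. Take the least $j$ with $SP_j\ntrianglelefteq p$. Among the blocks at position $i(\pi,j)$ of the paths $\pi\in C$, split one into two nonempty parts.
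4. Replace $C$ by the positive-weight paths of the new quotient that project onto paths of $C$. If their total weight is still $\ntrianglelefteq p$, go to Step 3. Otherwise go to Step 1.

Algorithm 3 of [1] selects a particular split in Step 3. The next theorem holds for any selection. Its termination argument is that of [1], with the calculation written out.

**Theorem 2.** *Let $\phi=P_{\unlhd p}[\phi_1\,\mathcal U^{\le k}\phi_2]$, with $k$ finite and $\phi_1,\phi_2$ propositional. The loop stops after at most $|X|-|\Pi_0|$ splits, and it returns true if and only if $\mathcal P\models\phi$.*

*Proof.* Soundness: the answer *true* is correct by Theorem 1. Suppose that the answer is *false*. A realization has the same observations and propositions as its abstract path. Hence the realizations of $C$ are distinct $\sigma$-paths from $\bar s$, and they are witnesses. Their total probability is $SP_0\ntrianglelefteq p$, so $\mathcal P\not\models\phi$.

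Completeness: every split adds a block, so it suffices to show that Step 3 can always be carried out. Step 4 keeps the same realizations of positive probability, so it does not change $SP_0$. On every entry to Step 3 we therefore have $SP_0\unlhd p$ and $SP_k\ntrianglelefteq p$.

It follows that $j$ exists, $j\ge1$ and $SP_j\ne SP_{j-1}$. Some $\pi=c_0a_0\cdots c_n$ in $C$ then has $i=n-j\ge0$ and $q_i(\pi)r_i(\pi)\ne q_{i+1}(\pi)r_{i+1}(\pi)$. If $c_i$ were a singleton $\{s\}$, we would have

$$q_{i+1}(\pi)=q_i(\pi)\sum_{s'\in c_{i+1}}T(s,a_i,s')=q_i(\pi)\,T_\Pi(c_i,a_i,c_{i+1}),$$

and the two products would be equal. So $c_i$ can be split. ∎

**Remark.** Any finite-horizon safe-PCTL formula can be decided by repeated calls to the loop. Decide an innermost subformula $P_{\unlhd p}[\psi]$ at each state of $\mathcal P$, taking that state as initial. Record the answers as a new atomic proposition, and repeat until the formula is propositional.

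## V. Examples

**Example 1 (initial labels).** Let $\mathcal P$ be a POMDP with $\alpha\notin L(\bar s)$. Obtain $\mathcal M_2$ from $\mathcal M(\mathcal P)$ by adding $\alpha$ to the initial state. No transition enters that state, so the identity is a safe simulation. Yet $\mathcal M_2\models\alpha$ and $\mathcal P\not\models\alpha$. The assumption on initial labels in Theorem 1 therefore cannot be dropped.

**Example 2 (the concrete system must have bounded mass).** Take one action and one observation. In $\mathcal M_1$, the unlabeled initial state $s$ has edges of weight $1$ to two states $u_1,u_2$ labeled $\alpha$. In $\mathcal M_2$, the unlabeled initial state $t$ has the same edges and a third edge of weight $1$ to a state labeled $\beta$. All other states have self-loops of weight $1$. The relation $\{(s,t),(u_1,u_1),(u_2,u_2)\}$ is a safe simulation. Consider

$$\phi=P_{\le1}\big[\,true\ \mathcal U^{\le1}\,(\alpha\vee\neg P_{\le0}[\,true\ \mathcal U^{\le1}\beta\,])\,\big].$$

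The state $t$ already satisfies the target of the outer until, so its value is $1$ and $\mathcal M_2\models\phi$. The state $s$ does not satisfy the target and has value $2$, so $\mathcal M_1\not\models\phi$.

With nested formulas, then, the abstract system may reach its target earlier than the concrete one, and comparing paths of equal length is not enough. The case $t\models\phi_2$ in Lemma 1 deals with this. It is the only place where the proof needs $\mathcal M_1$ to be stochastic.

**Example 3 (nested operands in the loop).** Let $\mathcal P$ have one action $a$, one observation $z$, and the deterministic transitions $\bar s\to u\to u$ and $v\to f\to f$. Only $f$ is labeled $fail$. Put

$$\chi=\neg P_{\le0}[\,true\ \mathcal U^{\le1}fail\,],\qquad \phi=P_{\le0}[\,true\ \mathcal U^{\le1}\chi\,].$$

Neither $\bar s$ nor $u$ satisfies $\chi$, so $\mathcal P\models\phi$. In $\mathcal M/\Pi_0$, the states $[u,z]$ and $[v,z]$ lie in one block $c$, which satisfies $\chi$. The path $\{\bar s\}\,a\,c$ is a counterexample and is realized with probability $1$, so Step 2 would wrongly return *false*. This is why Theorem 2 asks for propositional operands, and why nested formulas are treated from the inside out.

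## VI. Conclusion and Future Work

The preservation theorem of [1] follows from the first-step identity (1) and one use of the given weight function. Partial observability enters only through the fact that paired successors show the same observation, and so receive the same continuation of the adversary. The argument needs no restriction on nesting or on the horizon.

Our analysis of the refinement loop does need a finite horizon, and it treats nested formulas by separate calls. A natural next step is a spuriousness test for nested formulas that works within a single abstraction.
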